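# A Short Proof of the Asymptotic Property of Criterion LG-C in Logistic Regression Clustering

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In a logistic regression model, the number of successes in $m$ trials is binomial $B(m,\pi)$, and the logit of $\pi$ is a linear function $x^\top\beta$ of the explanatory variables. One coefficient vector may be inadequate for a heterogeneous population. Logistic regression clustering therefore divides the objects into clusters and fits a separate vector to each. For related mixture models, see Follmann and Lambert (1989) and Wedel and DeSarbo (1995).

Following work of Shao and Wu (2005) on linear regression, Qian, Rao, Wu and Shao (2008), hereafter QRWS, compare partitions by a penalized classification likelihood called Criterion LG-C. Their main result assumes regular designs, true clusters of size proportional to $n$, and a penalty of order strictly between $\log\log n$ and $n$. It says that the true partition is almost surely preferred, for large $n$, to any given nested sequence of partitions with a wrong number of clusters. Their proof compares three families of maximum likelihood estimators. It imports a combinatorial lemma from Shao and Wu (2005), and from Qian and Field (2002) a curvature inequality and iterated logarithm bounds for the score and the maximized likelihood.

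The same selection problem is considered by Qian, Wu and Shao (2009). Iterated logarithm bounds for other generalized linear models are given by Qian and Wu (2006) and Yang, Song and Zhang (2019). Chardon, Pathak and Zhivotovskiy (2026) bound the binary logistic likelihood ratio without design conditions, but their general bound has order $\log n$, which is too large for the smallest penalties allowed here.

This paper gives a short, self-contained proof of the result of QRWS. One inequality, valid for all coefficient vectors at once, is summed over the intersections of the two partitions. This treats too many and too few clusters together. No estimator is analysed, or even required to exist, and no combinatorial lemma is needed. The only results quoted are Doob's maximal inequality and the Borel–Cantelli lemma.

The individual tools are not new. The intersections and the curvature weights come from QRWS and Qian and Field (2002). Extending a local bound along rays is a convexity device described by Hjort and Pollard (1993), and the control of the logistic second derivative is that of Bach (2010). The score is bounded by the method of Hoeffding (1963) with the classical dyadic blocks. Brunel, Dalalyan and Schreuder (2019) likewise derive iterated logarithm bounds from curvature and sub-Gaussian tails, for M-estimators with i.i.d. data. The contribution here is the reduction of the clustering theorem to these tools.

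Section 2 sets out the model and the criterion. Section 3 states and proves the theorem, and Section 4 discusses its scope. The two lemmas used in Section 3 are proved in the appendix.

## 2 Notation and Preliminaries

Object $j\in\mathbb N=\{1,2,\ldots\}$ has a fixed vector $x_j\in\mathbb R^p$, a fixed number of trials $m_j\ge1$, and a response $z_j=m_jy_j\sim B(m_j,\pi_{0j})$. The responses are independent. For $S\subseteq\mathbb N$, put $S^{(n)}=S\cap\{1,\ldots,n\}$. If $S$ is infinite, $S[N]$ denotes the set of its first $N$ elements.

A sequence of partitions $\Pi_k^{(n)}$ of $\{1,\ldots,n\}$ into $k$ labelled clusters is *nested* if, for large $n$, each cluster is contained in its successor. Labels then stop changing, so there is a partition $\mathcal C_1,\ldots,\mathcal C_k$ of $\mathbb N$ with
$$\Pi_k^{(n)}=\{\mathcal C_1^{(n)},\ldots,\mathcal C_k^{(n)}\}\quad\text{for large }n.$$
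The true partitions $\Pi_{k_0}^{(n)}=\{\mathcal O_1^{(n)},\ldots,\mathcal O_{k_0}^{(n)}\}$ have this form, and so does the competing sequence $\Pi_k^{(n)}$. Both are non-random. The sets $\mathcal C_s\cap\mathcal O_i$ are called *cells*.

Let $b(t)=\log(1+e^t)$ and $h=b'$, so that $b''=h(1-h)\in(0,1/4]$. The model is
$$\pi_{0j}=h(x_j^\top\beta_{0i}),\qquad j\in\mathcal O_i,$$
with distinct vectors $\beta_{01},\ldots,\beta_{0k_0}$. Apart from binomial coefficients, the negative log-likelihood of a finite set $S$ is
$$L_S(\beta)=\sum_{j\in S}\{m_jb(x_j^\top\beta)-z_jx_j^\top\beta\}.\tag{1}$$
It is nonnegative, because $b(t)\ge\max(0,t)$ and $0\le z_j\le m_j$. Given a strictly increasing function $q$ and constants $A_n$, Criterion LG-C prefers partitions with smaller values of
$$D_n(\Pi_k^{(n)})=\sum_{s=1}^k\inf_\beta L_{\mathcal C_s^{(n)}}(\beta)+q(k)A_n.\tag{2}$$
This agrees with the definition in QRWS whenever the maximum likelihood estimators exist.

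Finally, for finite $S$ and $d\ge0$, define
$$U_S=\sum_{j\in S}(z_j-m_j\pi_{0j})x_j,\qquad
\mathcal I_S(d)=\sum_{j\in S}m_je^{-d\|x_j\|}\pi_{0j}(1-\pi_{0j})x_jx_j^\top .$$
Within a true cluster, $U_S$ is the score and $\mathcal I_S(0)$ is the Fisher information.

## 3 Asymptotic Property of Criterion LG-C

Put $d_0=\frac14\min_{i\ne\ell}\|\beta_{0i}-\beta_{0\ell}\|$. If $k_0=1$, let $d_0$ be any positive number (see also Remark 4.1). The assumptions keep their labels from QRWS, and $a_0,a_5,a_6$ are positive constants.

**(A)** $|\mathcal O_i^{(n)}|\ge a_0n$ for every $i$ and all large $n$.

**(X4)** $\lambda_{\max}\big(\sum_{j\in S[N]}m_jx_jx_j^\top\big)\le a_5N$ for every infinite cell $S$ and all large $N$.

**(X5)** $\lambda_{\min}\big(\mathcal I_{S[N]}(d_0)\big)\ge a_6N$ for every infinite cell $S$ and all large $N$.

**(Z)** $A_n/n\to0$ and $A_n/\log\log n\to\infty$.

**Remark 3.1** QRWS impose their design conditions on every subset of a true cluster, and so in particular on the cells. Their conditions (X1)–(X3) and their lower bound in (X4) are not needed here. The eigenvalue $\lambda_1$ in their (X5) is read as the smallest one, which is how their inequality (16) uses it, although their notation lists eigenvalues in decreasing order. Remark 4.2 shows that nothing is lost by this reading.

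Let
$$\nu_n=\sum_{s=1}^k\Big(|\mathcal C_s^{(n)}|-\max_i|\mathcal C_s^{(n)}\cap\mathcal O_i^{(n)}|\Big)$$
be the number of objects left after a largest cell is removed from each competing cluster.

**Theorem.** *Let $\Pi_k^{(n)}$ be a non-random nested sequence of partitions satisfying (X4) and (X5). Put $\tau=a_6d_0^2/4$ and $\kappa=3pa_5/a_6$. Then almost surely, for all large $n$,*
$$D_n(\Pi_k^{(n)})-D_n(\Pi_{k_0}^{(n)})\ \ge\ \tau\nu_n-kk_0\kappa\log\log n+\{q(k)-q(k_0)\}A_n.\tag{3}$$
*If also (A) and (Z) hold and $k\ne k_0$, then almost surely*
$$D_n(\Pi_k^{(n)})>D_n(\Pi_{k_0}^{(n)})\quad\text{for all large }n.\tag{4}$$

Statement (4) is the result of QRWS, namely their (10) and (22).

*Proof.* Fix a cell $S=\mathcal C_s\cap\mathcal O_i$. Almost surely, for all large $n$ and simultaneously for all $\beta\in\mathbb R^p$,
$$L_{S^{(n)}}(\beta)-L_{S^{(n)}}(\beta_{0i})\ \ge\ \tau|S^{(n)}|\,\mathbf 1\{\|\beta-\beta_{0i}\|\ge d_0\}-\kappa\log\log n.\tag{5}$$
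Indeed, if $S$ is finite, the left side is eventually at least $-L_S(\beta_{0i})$, while the right side tends to $-\infty$ uniformly in $\beta$. If $S$ is infinite, then $S^{(n)}=S[N]$ with $N\le n$ and $N\to\infty$. Lemma 2 gives $\|U_{S[N]}\|^2\le3pa_5N\log\log N$ eventually, and hence also $\|U_{S[N]}\|\le a_6Nd_0$ eventually. By (X5), Lemma 1 applies with $\lambda=a_6N$ and $d=d_0$, and it yields (5).

Now take any $\beta_1,\ldots,\beta_k$ and add (5) over the $kk_0$ cells, using $\beta=\beta_s$ in the cells of $\mathcal C_s$. Each $\beta_s$ is within distance $d_0$ of at most one true vector. So for each $s$ at most one indicator vanishes, and
$$\sum_{s=1}^kL_{\mathcal C_s^{(n)}}(\beta_s)-\sum_{i=1}^{k_0}L_{\mathcal O_i^{(n)}}(\beta_{0i})\ \ge\ \tau\nu_n-kk_0\kappa\log\log n.$$
Taking the infimum over $\beta_1,\ldots,\beta_k$, and using $\inf_\beta L_{\mathcal O_i^{(n)}}(\beta)\le L_{\mathcal O_i^{(n)}}(\beta_{0i})$, proves (3).

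**Case 1: $k>k_0$.** Here $\nu_n\ge0$, $q(k)>q(k_0)$ and $A_n/\log\log n\to\infty$. The right side of (3) is therefore eventually positive.

**Case 2: $k<k_0$.** The $k$ cells removed in the definition of $\nu_n$ miss some true cluster entirely, so $\nu_n\ge a_0n$ by (A). By (Z), the right side of (3) is at least $\tau a_0n-o(n)$, which is eventually positive. ∎

Inequality (3) also covers a case not treated by QRWS. Under (X4) and (X5), a non-random nested competitor with exactly $k_0$ clusters is almost surely rejected for large $n$ if $\nu_n/\log\log n\to\infty$.

## 4 Scope of the Result

The following remarks relate the theorem to the original formulation. The proof does not depend on them.

**Remark 4.1** QRWS obtain Case 1 from (X1)–(X4), without (X5). This matters when $k_0=1$, since their $d_0$ is then undefined. The same two lemmas give this version.

On an infinite cell $S$, put $R_N=\max_{j\in S[N]}\|x_j\|$. Under either ordering of the eigenvalues, their (X1)–(X3) give, for some $a>0$,
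$$\lambda_{\min}(\mathcal I_{S[N]}(0))\ge aN,\qquad \max_{j\in S[N]}x_j^\top\mathcal I_{S[N]}(0)^{-1}x_j=o(1/\log\log N).$$
With (X4), the second relation gives $R_N^2=o(N/\log\log N)$. Take $d=1/R_N$ and $\lambda=aN/e$. The first relation gives $\lambda_{\min}(\mathcal I_{S[N]}(d))\ge\lambda$, and Lemma 2 gives $\|U_{S[N]}\|=o(\lambda d)$ almost surely. Lemma 1 now yields (5) with $\tau=0$ and $\kappa=3epa_5/a$, which is all that Case 1 uses.

**Remark 4.2** For $p=1$ the ordering of eigenvalues is immaterial. For $p\ge2$, the original conditions cannot hold on literally every infinite subset of a cluster. To see this, choose an infinite subset $S$ along which $x_j=0$ or $x_j/\|x_j\|$ converges, and a unit vector $v$ orthogonal to the limit. Then (X4) gives $\sum_{j\in S[N]}m_j(v^\top x_j)^2=o(N)$, which contradicts $\lambda_{\min}(\mathcal I_{S[N]}(0))\ge aN$.

Once the conditions are restricted to the cells and true clusters, the largest eigenvalue does not suffice in (X5). Take $p=2$ and $m_j=1$. Let $\mathcal O_1$ and $\mathcal O_2$ be the odd and even integers, with $\beta_{01}=0$ and $\beta_{02}=(0,1)^\top$. In $\mathcal O_2$, let $x_j$ alternate between $(1,0)^\top$ and $(0,1)^\top$. Give the $t$-th object of $\mathcal O_1$ the vector $(0,t^{1/4})^\top$ if $t$ is a square, and $(1,0)^\top$ otherwise.

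Both clusters satisfy the original (X1)–(X4) and the largest-eigenvalue form of (X5). Each term of (1) is 1-Lipschitz in $x_j^\top\beta$, so using $\beta_{02}$ for all objects costs at most $\sum_{r\le\sqrt n}r^{1/2}\le n^{3/4}$ more than using the true vectors. By Remark 4.1, fitting the true clusters gains only $O(\log\log n)$ over the true vectors. With $A_n=n^{4/5}$, the one-cluster partition therefore eventually wins.

**Remark 4.3** Both the theorem and the argument of QRWS concern a competitor fixed in advance. They do not give consistency of the estimate $\hat k_n$ obtained by minimizing (2) over all partitions, and that stronger statement is false.

Take $p=1$, $x_j=m_j=1$ and $k_0=3$, so that the design conditions hold on every infinite subset of a cluster. Sorting the objects by their responses produces at most two clusters, each with infimum zero in (2). This partition has $D_n\le q(2)A_n$, while every partition with $k\ge3$ has $D_n\ge q(3)A_n$. Thus $\hat k_n\le2$ whenever $A_n>0$. This reflects the bias of classification likelihood studied by Bryant and Williamson (1978).

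## Appendix

**Lemma 1.** *Let $S$ be a finite subset of $\mathcal O_i$. Let $\lambda,d>0$ satisfy $\lambda_{\min}(\mathcal I_S(d))\ge\lambda$ and $\|U_S\|\le\lambda d$. Then for every $\beta\in\mathbb R^p$,*
$$L_S(\beta)-L_S(\beta_{0i})\ \ge\ \frac\lambda4\min(\|\beta-\beta_{0i}\|,d)^2-\frac{\|U_S\|^2}{\lambda}.$$

*Proof.* Write $\beta=\beta_{0i}+rv$ with $r\ge0$ and $\|v\|=1$, and put $f(t)=L_S(\beta_{0i}+tv)-L_S(\beta_{0i})$. Then $f(0)=0$, $f'(0)=-v^\top U_S$, and
$$f''(t)=\sum_{j\in S}m_j\,b''(x_j^\top\beta_{0i}+t\,x_j^\top v)\,(x_j^\top v)^2\ge0.$$
Since $|(\log b'')'|=|1-2h|\le1$, we have $b''(\eta+w)\ge e^{-|w|}b''(\eta)$ for all real $\eta$ and $w$. Hence $f''(t)\ge v^\top\mathcal I_S(d)v\ge\lambda$ on $[0,d]$, and so
$$f'(t)\ge\lambda\min(t,d)-\|U_S\|,\qquad t\ge0.$$
In particular, $f$ is nondecreasing on $[d,\infty)$. With $\rho=\min(r,d)$,
$$f(r)\ge f(\rho)\ge\frac\lambda2\rho^2-\|U_S\|\rho\ge\frac\lambda4\rho^2-\frac{\|U_S\|^2}{\lambda},$$
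where the last step is $(\lambda\rho/2-\|U_S\|)^2\ge0$. ∎

**Lemma 2.** *If an infinite cell $S$ satisfies (X4), then almost surely $\|U_{S[N]}\|^2\le3pa_5N\log\log N$ for all large $N$.*

*Proof.* Let $\eta_j$ be the logit of $\pi_{0j}$. The binomial moment generating function, Taylor's theorem and $b''\le1/4$ give, for real $t$,
$$\log\mathrm E\,e^{t(z_j-m_j\pi_{0j})}=m_j\{b(\eta_j+t)-b(\eta_j)-tb'(\eta_j)\}\le m_jt^2/8.$$
Let $T_N$ be a fixed coordinate of $U_{S[N]}$, or its negative. Independence and (X4) give $\mathrm E\,e^{tT_N}\le e^{a_5Nt^2/8}$ for large $N$.

Doob's inequality states that $\mathrm P(\max_{N\le J}M_N\ge c)\le\mathrm EM_J/c$ for a nonnegative submartingale $(M_N)$ and $c>0$. It applies to $M_N=e^{tT_N}$, because $T_N$ has independent centred increments. For a large integer $r$, put $V=a_52^r$, $w=\sqrt{V\log r}$ and $t=4w/V$. Then
$$\mathrm P\Big(\max_{N\le2^r}T_N\ge w\Big)\le e^{-tw+Vt^2/8}=e^{-2w^2/V}=r^{-2}.$$
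Apply the Borel–Cantelli lemma to each coordinate and sign. Almost surely, for all large $r$,
$$\max_{N\le2^r}\|U_{S[N]}\|^2\le pa_52^r\log r.$$
Given a large $N$, take $r=\lceil\log_2N\rceil$. Then $2^r<2N$ and $\log r\le\frac32\log\log N$, which completes the proof. ∎
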